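# THE TIGHT FINITE-SAMPLE CORRECTION TO KOLMOGOROV–SMIRNOV TAIL BOUNDS FOR λ ≥ 1.358

Claude

*Autonomous unpublished manuscript*

Let $D_n^-$ and $D_n$ be the normalized one-sided and two-sided Kolmogorov–Smirnov statistics of an i.i.d. sample of size $n$ from a continuous law. Massart proved in 1990 that $P(D_n>\lambda)\le2\exp(-2\lambda^2)$. We show that, for every $n$ and every $\lambda\ge1.358$,

$$P\Big(D_n^->\lambda-\frac1{6\sqrt n}\Big)<e^{-2\lambda^2},\qquad P\Big(D_n>\lambda-\frac1{6\sqrt n}\Big)<2\sum_{k\ge1}(-1)^{k+1}e^{-2k^2\lambda^2}.$$

This range covers all two-sided levels up to 5%. At no such $\lambda$ can the right-hand sides be lowered or the constant $1/6$ be raised. The proof is analytic for $n\ge21$; for $n\le20$ it also uses forty published critical values.

## 1. Introduction

Consider $n$ independent observations with continuous distribution function $F$ and empirical distribution function $\hat F_n$. Put

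$$D_n^\pm=\sqrt n\,\sup_x\pm\big(\hat F_n(x)-F(x)\big),\qquad D_n=D_n^+\vee D_n^-.$$

These statistics are distribution free, and $D_n^+$ is distributed as $D_n^-$. By the theorems of Smirnov and Kolmogorov,

$$P(D_n^->\lambda)\to e^{-2\lambda^2},\qquad P(D_n>\lambda)\to Q(\lambda)=2\sum_{k\ge1}(-1)^{k+1}e^{-2k^2\lambda^2}.\tag{1.1}$$

Dvoretzky, Kiefer and Wolfowitz (1956) bounded both probabilities by a multiple of $e^{-2\lambda^2}$. Massart (1990) found the best multiples:

$$P(D_n^->\lambda)\le e^{-2\lambda^2},\qquad P(D_n>\lambda)\le2e^{-2\lambda^2},\tag{1.2}$$

the first under a mild restriction on $\lambda$. Reeve (2024, Theorem 1 and Corollary 2) removed the restriction and improved the exponent. For $\varepsilon=\lambda/\sqrt n<1$, he obtained

$$P(D_n^->\lambda)\le e^{-nK(\varepsilon)},\qquad\text{where}\quad K(\varepsilon)\ge2\varepsilon^2+\tfrac49\varepsilon^4+\tfrac{32}{135}\varepsilon^6.\tag{1.3}$$

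Here $K(\varepsilon)$ is the least Kullback–Leibler divergence between two Bernoulli laws whose means differ by $\varepsilon$. For its lower bound, see Fedotov, Harremoës and Topsøe (2003). Inequality (1.3) is the best published bound of this kind that we know.

For fixed $\lambda$, the gain of (1.3) over (1.2) is of order $1/n$. The expansion of Smirnov (1944) shows that the available gain is of order $1/\sqrt n$, and amounts to shifting $\lambda$ by $1/(6\sqrt n)$. This shift has long served as an approximation; see Miller (1956), Maag and Dicaire (1971) and, for $D_n$, Vrbik (2018). Massart's inequality (2.11) is a nonasymptotic form of Smirnov's expansion, but its remainder is too large to justify the shift. We prove that in the upper tail the shifted limit laws are bounds for every sample size, with no remainder.

**THEOREM 1.** *For every $n\ge1$ and every $\lambda\ge1.358$,*

$$P\Big(D_n^->\lambda-\frac1{6\sqrt n}\Big)<e^{-2\lambda^2},\tag{1.4}$$

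$$P\Big(D_n>\lambda-\frac1{6\sqrt n}\Big)<Q(\lambda).\tag{1.5}$$

*If $1/6$ is replaced by a larger constant, then at each such $\lambda$ both inequalities fail for all large $n$.*

**COMMENT 1.** By (1.1), no smaller right-hand sides independent of $n$ are possible. Some restriction on $\lambda$ is necessary: if $n=2$ and $e^{-2\lambda^2}=0.1$, the left side of (1.4) is $0.105\ldots$. We do not claim that $1.358$ is the least admissible threshold.

Atoms of $F$ can only make $D_n$ stochastically smaller, and $Q(1.358)>0.05$. This gives the following.

**COROLLARY 1.** *Let $0<\alpha\le0.05$ and $Q(\lambda_\alpha)=\alpha$. For every $n$ and every distribution function $F$,*

$$P\Big(\sup_x|\hat F_n(x)-F(x)|>\frac{\lambda_\alpha}{\sqrt n}-\frac1{6n}\Big)<\alpha.$$

**COMMENT 2.** Since $\lambda_\alpha<\sqrt{\log(2/\alpha)/2}$, the half-width of Massart's confidence band can be reduced by $1/(6n)$ at these levels. For $n=20$ and $\alpha=0.05$, the half-widths from (1.2), (1.3) and Corollary 1 are $0.304$, $0.301$ and $0.295$. The exact value is $0.294$.

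The proof also yields a bound containing both Reeve's exponent and Smirnov's correction.

**THEOREM 2.** *If $n\ge21$ and $0<\varepsilon\le0.34$, then*

$$P(D_n^->\varepsilon\sqrt n)\le\exp\Big(-nK(\varepsilon)-\frac23\varepsilon(1-\varepsilon)+\frac{0.09+(1+n\varepsilon)3^{-n\varepsilon}}n\Big).$$

In its range, this improves on (1.3) whenever $n\varepsilon\ge2$. Exact asymptotics for fixed $\varepsilon$ were given by Siegmund (1982). When $n\varepsilon^3\ge3/2$, Reeve's bound already implies (1.4), and we shall use it there.

## 2. Proof of the main result

Fix $n$ and set

$$S(a)=P(\sqrt n\,D_n^->a),\qquad H(a)=-n\log S(a)-2a^2,\qquad\Delta(a)=H(a)-\frac{2a}3-\frac1{18},$$

with $H(a)=\infty$ for $a\ge n$. If $a=\lambda\sqrt n-1/6$, then

$$S(a)=\exp\big(-2\lambda^2-\Delta(a)/n\big).\tag{2.1}$$

Thus (1.4) follows from the next statement, whose margin will be needed for (1.5).

**PROPOSITION 1.** *If $a\ge1.358\sqrt n-1/6$, then $\Delta(a)\ge1/50$. If moreover $n\ge1000$, then $\Delta(a)\ge1/9$.*

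The idea is to write $S(a)$ as the mean of a function of a renewal count. We dominate this function by a combination of two others with known means. One is less curved than our function and the other more curved, and the weights make the two errors cancel to first order.

Let $V_k$ be the sum of the first $k$ terms of a sequence of independent uniform variables on $[0,1]$, and let $N_a=\min\{k:V_k>a\}$. With $(m)_k=m(m-1)\cdots(m-k+1)$, put

$$b_n(k)=\frac{(n)_k}{n^k},\qquad h_m(k)=\frac{(m)_k}{(m-a)^k},\qquad\varphi_a(s)=Es^{N_a}.$$

Since $P(N_a>k)\le a^k/k!$, the function $\varphi_a$ is entire. We use Smirnov's (1944) formula: for $0<a<n$,

$$S(a)=\sum_{0\le j<n-a}\pi_j,\qquad\pi_j=\binom nj\frac{a(a+j)^{j-1}(n-a-j)^{n-j}}{n^n}.\tag{2.2}$$

**LEMMA 1.** *Let $a>0$.*

(i) *For real $m\ge1$ with $m>a$, we have $E[h_m(N_a)\mathbb 1_{N_a\le m}]\le1$, with equality for integer $m$.*

(ii) $S(a)=Eb_n(N_a)$.

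(iii) *$H$ is nondecreasing.*

Part (ii) is a form of the classical ladder decomposition; compare Dwass (1974). Massart's Proposition 2 contains (iii) for $a\ge n/2$.

**PROOF.** Let $f_k$ be the density of $V_k$, with $f_0=0$, and let $p_k(a)=P(N_a=k)$. Then $p_k'=f_{k-1}-f_k$ almost everywhere. Given $V_k=a$, each summand has mean $a/k$, so

$$p_k(a)=\int_0^1(1-u)f_{k-1}(a-u)\,du=(1-a/k)f_k(a)$$

for $k\ge2$. The outer terms also agree for $k=1$.

(i) The expectation equals 1 at $a=0$. Its derivative in $a$ is

$$\sum_{1\le k\le m}f_k(a)\Big(h_m(k+1)\mathbb 1_{k+1\le m}-\frac{m-k}{m-a}h_m(k)\Big).$$

All terms but the last vanish. The last is nonpositive, and is zero for integer $m$.

(ii) Assume $a<n$; otherwise both sides vanish, because $N_a>a$. For an integer $k$ with $a<k\le n$, Abel's binomial identity gives

$$\sum_{j<n-a}\pi_jh_{n-j}(k)=\frac{(n)_k}{n^n}\sum_{j=0}^{n-k}\binom{n-k}ja(a+j)^{j-1}(n-a-j)^{n-k-j}=b_n(k).$$

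For $k>n$ the outer terms are both zero. Put $k=N_a$, take expectations and use (i).

(iii) We have $b_n(k)-b_n(k+1)=kb_n(k)/n$. Hence (ii) gives $-nS'=\sum_kkb_n(k)f_k$, and almost everywhere on $(0,n)$,

$$SH'=-nS'-4aS=\sum_kb_n(k)f_k(a)\frac{(k-2a)^2}k\ge0.\qquad\square$$

To estimate $\varphi_a$, we introduce a parameter $g$ and set

$$L=\coth g-\frac1g,\qquad s=1-g(1-L)=\frac{ge^{-g}}{\sinh g},\qquad\sigma=1+g(1+L)=\frac{ge^g}{\sinh g}.$$

Then $\sigma=s+2g=se^{2g}$. Let $\rho=(1-s)/(\sigma-1)=(1-L)/(1+L)$. From $L=\sum_{k\ge1}2g/(g^2+\pi^2k^2)$ and one integration, we get for complex $|g|\le1/4$

$$\Big|L-\frac g3\Big|\le\frac{|g|^3}{44},\qquad\Big|\log\frac{\sinh g}g-\frac{g^2}6\Big|\le\frac{|g|^4}{176}.\tag{2.3}$$

**LEMMA 2.** *For $a>0$, write $\varphi_a(s)=\rho e^{-2ag}(1+\delta)$.*

(i) *If $g>0$, then $|\delta|\le\pi^{-1}(\sigma-1)(1+1/a)(\sigma/2\pi)^a$.*

(ii) *If $|g|\le1/4$ and $\operatorname{Re}g>0$, then $|\delta|\le3(2/3)^a$.*

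**PROOF.** (i) Start from $\varphi_a(s)=(1-s)\sum_{k\ge1}s^kP(V_k>a)$. For $0<c<2g$ we have $s(e^c-1)/c<1$. Laplace inversion and a geometric summation therefore give

$$\varphi_a(s)=\frac{1-s}{2\pi i}\int_{c-i\infty}^{c+i\infty}e^{-a\zeta}\Big(\frac1{\zeta-s(e^\zeta-1)}-\frac1\zeta\Big)d\zeta.$$

Close the contour to the right along the lines $\operatorname{Im}\zeta=\pm(2k+1)\pi$. On these lines both denominators have modulus at least $(2k+1)\pi$, so their contribution vanishes as $k\to\infty$. We obtain

$$\varphi_a(s)=(1-s)\sum\frac{e^{-a\zeta}}{w-1},$$

summed over the solutions of $w=\zeta+s=se^\zeta$ with $\operatorname{Re}\zeta>c$. The real solution $w=\sigma$ contributes $\rho e^{-2ag}$.

If $\eta=\operatorname{Im}w>0$, the equation forces

$$\sin\eta>0,\qquad\operatorname{Re}w=\eta\cot\eta,\qquad se^{-s}=\frac\eta{\sin\eta}e^{-\eta\cot\eta}.$$

The last function has logarithmic derivative $((1-\eta\cot\eta)^2+\eta^2)/\eta>0$, and tends to $1/e>se^{-s}$ at 0. So there is no solution with $0<\eta<2\pi$, and at most one with $2k\pi<\eta<2(k+1)\pi$ for each $k\ge1$. For that solution and its conjugate, $|e^{-\zeta}|=e^{-2g}\sigma/|w|$, and both $|w|$ and $|w-1|$ exceed $2k\pi$. Conclude with $\sum_kk^{-a-1}\le1+1/a$.

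(ii) Put $\varphi_a=1$ for $a<0$, so that $\varphi_a=s\int_0^1\varphi_{a-u}\,du$ for $a\ge0$. For $a\ge0$, the function $Y(a)=e^{2ag}\varphi_a(s)-\rho$ satisfies

$$Y(a)=s\int_0^1e^{2gu}Y(a-u)\,du,\qquad Y(a)=\sigma\int_0^1Y(a-u)\,du.$$

The first identity uses $s\int_0^1e^{2gu}du=1$. In the second, both sides equal $s-\rho$ at 0 and have derivative $\sigma(Y(a)-Y(a-1))$. Combining them,

$$Y(a)=s\sigma\int_0^1\frac{e^{2gu}-1}{2g}Y(a-u)\,du.$$

By (2.3), $|s\sigma|\le1.03$ and $0.84\le|\rho|\le1.2$. The kernel thus has $L^1$ norm at most $1.03\cdot4(e^{1/2}-3/2)<2/3$. Since $|Y|\le2.2$ on $[-1,0)$, induction over unit intervals gives $|Y(a)|\le2.2(2/3)^a$. □

The next lemma is the main step. From now on $\varepsilon=a/n$.

**LEMMA 3.** *Let $0<s<1-\varepsilon$. Put*

$$y=\frac\varepsilon{1-s},\qquad\nu=ns,\qquad j=y\nu,\qquad m=n-j,\qquad k^*=n-\lfloor\nu\rfloor,$$

*where $j$ and $m$ need not be integers. If $(j+1)(j+2)\le j\nu$, then*

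$$S(a)\le y\,\varphi_a(s)\frac{b_n(k^*)}{s^{k^*}}+(1-y)\frac{b_n(k^*)}{h_m(k^*)}.$$

**PROOF.** The hypothesis gives $\nu-j>3$, so $k^*<m$ and $m>3$. Note that $m-a=n(1-y)$. Let $A(k)=s^k/b_n(k)$ for $0\le k\le n$, and $B(k)=h_m(k)/b_n(k)$ for $0\le k\le m$. With $r_k=(k-n+\nu)/(n-k)$,

$$A(k+1)-A(k)=r_kA(k),\qquad B(k+1)-B(k)=-\frac y{1-y}r_kB(k).$$

Now $r_k<0$ for $k<k^*$ and $r_k\ge0$ for $k\ge k^*$. So $A$ is smallest and $B$ is largest at $k^*$. The function

$$\Psi(k)=y\frac{A(k)}{A(k^*)}+(1-y)\frac{B(k)}{B(k^*)}$$

has increments $yr_k\big(A(k)/A(k^*)-B(k)/B(k^*)\big)$, and the last factor is nonnegative. Hence $\Psi(k)\ge\Psi(k^*)=1$ for $k\le m$. For $m<k\le n$,

$$\frac{A(k)}{A(k^*)}\ge\prod_{i=\lceil j\rceil}^{\lfloor\nu\rfloor}\frac\nu i\ge\frac{\nu^2}{(j+1)(j+2)}\ge\frac1y.$$

Therefore, for all $k\ge0$,

$$b_n(k)\le y\frac{s^k}{A(k^*)}+(1-y)\frac{h_m(k)\mathbb 1_{k\le m}}{B(k^*)}.$$

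Put $k=N_a$ and apply Lemma 1. □

**PROOF OF THEOREM 2.** (a) *Choice of parameters.* The function $g(1-L^2)/2$ tends to 0 at 0 and exceeds $0.34$ at $g=0.72$. Choose $g\in(0,0.72)$ at which it equals $\varepsilon$, and use the corresponding $s$ in Lemma 3. Then

$$y=\frac{1+L}2,\qquad(1-y)(\sigma-1)=\varepsilon,\qquad x:=\frac jn=y-\varepsilon=sy,\qquad1-x=\sigma(1-y).$$

Since $\log\sigma=\log s+2g$ and $2g(1-y)=1-s$, the divergence between the Bernoulli laws with means $x$ and $y$ is

$$J=x\log s+(1-x)\log\sigma=2g\varepsilon-(s-1-\log s).$$

By definition, $J\ge K(\varepsilon)$.

The ratio $L/g$ decreases from $1/3$. So $L\le g/3$ and $1-L^2-2L/g=L'\le L/g$, that is,

$$L\ge g(1-L^2)/3=2\varepsilon/3.\tag{2.4}$$

Also $L/2\le g/6\le\varepsilon$, so $m\ge n/2$. Put $\nu'=\nu-j=(1-y)\nu$. As $L$, $s$ and $\sigma$ are monotone in $g$, their values at $0.72$ give

$$L\le0.2321,\qquad\tfrac12\le y\le0.6161,\qquad\sigma\le1.888,\qquad\nu\ge0.447n,\qquad\nu'\ge0.1716n.\tag{2.5}$$

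The hypothesis of Lemma 3 reads $y+3/\nu+2/(y\nu^2)\le1$, and it follows from (2.5) for $n\ge21$.

(b) *Stirling's formula.* For $v>0$ and $0\le f<1$, define $z_f(v)$ by

$$\Gamma(v-f+1)=\sqrt{2\pi v}\,v^{v-f}e^{-v-z_f(v)}.$$

Let $\mathsf B_i$ denote the periodic Bernoulli functions. The Euler–Maclaurin formula gives

$$z_f(v)=\int_0^\infty\frac{\mathsf B_1(t+f)}{v+t}dt=\frac{\beta_f}v+\int_0^\infty\frac{\mathsf B_2(t+f)}{2(v+t)^2}dt,$$

where $\beta_f=f(1-f)/2-1/12\in[-1/12,1/24]$. The primitive $\mathsf B_3/3$ of $\mathsf B_2$ has oscillation $\sqrt3/54$. By the second mean value theorem,

$$|z_f(v)-\beta_f/v|\le1/(60v^2).\tag{2.6}$$

Take $f=\nu-\lfloor\nu\rfloor$, so that $n-k^*=\nu-f$ and $m-k^*=\nu'-f$. Substitution gives

$$\frac{b_n(k^*)}{s^{k^*}}=s^{-1/2}e^{n(s-1-\log s)+w_1},\qquad\frac{b_n(k^*)}{h_m(k^*)}=\sigma^{-1/2}e^{-nJ+w_2},$$

with $w_1=z_f(\nu)-z_0(n)$ and $w_2=w_1+z_0(m)-z_f(\nu')$. Since $y\rho=1-y$, Lemmas 2 and 3 yield

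$$S(a)\le e^{-nJ}(1+|\delta|)\,G\,\big(qe^{w_1}+(1-q)e^{w_2}\big),\tag{2.7}$$

where

$$G=(1-y)(s^{-1/2}+\sigma^{-1/2})=(1-L)\sqrt{\frac{\sinh g}g}\cosh\frac g2,\qquad q=\frac{1+\tanh(g/2)}2.$$

(c) *The factor $G$.* We have

$$\log G\le\log(1-L)+\frac{5g^2}{24}=\log(1-L)+\frac{5\varepsilon^2}{6(1-L^2)^2}.$$

For fixed $\varepsilon\le0.34$, the right side decreases in $L\in[0,0.2321]$. By (2.4) we may replace $L$ by $2\varepsilon/3$. Keep four terms of the logarithmic series and use $(1-4\varepsilon^2/9)^{-2}\le1+0.97\varepsilon^2$. Then

$$\log G\le-\frac{2\varepsilon}3+\varepsilon^2\Big(\frac{11}{18}-\frac{8\varepsilon}{81}+0.76\varepsilon^2\Big)\le-\frac23\varepsilon(1-\varepsilon),$$

because the bracket is convex and is below $2/3$ at $\varepsilon=0$ and $\varepsilon=0.34$.

(d) *The error terms.* Lemma 2(i), (2.5) and $\sigma-1=\varepsilon/(1-y)$ give $n|\delta|\le(1+a)3^{-a}$.

Let $\kappa=(1-q)/(1-y)$. From $L\le g/3\le\tanh(g/2)\le g/2$ and (2.4),

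$$0\le1-\kappa=\frac{\tanh(g/2)-L}{1-L}\le\frac{g(1/6+L^2/3)}{1-L}\le0.18.$$

Using $1-q\le1/2$, (2.5) and (2.6), we get

$$\begin{aligned}qw_1+(1-q)w_2&\le\frac{\beta_f(1-\kappa)}\nu+\frac{1-\kappa/\sigma}{12n}+\frac1{60}\Big(\frac1{\nu^2}+\frac1{n^2}+\frac1{2m^2}+\frac1{2\nu'^2}\Big)\\&\le\frac{0.064}n+\frac{0.42}{n^2}.\end{aligned}$$

Similarly, $|w_1-w_2|\le0.486/n+0.64/n^2\le0.52/n$. By Hoeffding's lemma, the logarithm of the last factor in (2.7) is at most

$$qw_1+(1-q)w_2+(w_1-w_2)^2/8\le0.09/n.\qquad\square$$

**PROOF OF PROPOSITION 1** (where $n\ge21$). Here $a>6$, so $0.09+(1+a)3^{-a}\le0.1$. Put $t=a^2/n$. Then $t\ge1.746$, and $t\ge1.829$ if $n\ge1000$.

If $\varepsilon\le0.34$, Theorem 2 and the lower bound for $K$ give

$$\Delta(a)\ge\tfrac49t^2-\tfrac23t-0.1-\tfrac1{18}.$$

This increases for $t\ge3/4$. It exceeds $0.035$ at $1.746$ and $1/9$ at $1.829$.

If $0.34<\varepsilon\le0.41$, Lemma 1(iii) and Theorem 2 give

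$$H(a)\ge H(0.34n)\ge0.0063n^2+0.1496n-0.1\ge0.2819n-0.1.$$

Hence $\Delta(a)\ge0.0085n-0.156$, which is enough for both assertions.

If $\varepsilon>0.41$, then (1.3) gives $H(a)\ge an(\frac49\varepsilon^3+\frac{32}{135}\varepsilon^5)\ge0.7a$. So $\Delta(a)\ge a/30-1/18>1/9$. □

**PROOF OF PROPOSITION 1** (where $n\le20$). Miller (1956) tabulates to five decimals the solutions $e$ of $S(ne)=1/40$ and of $S(ne)=1/100$. The numbers $e_1,e_2$ below exceed his entries by at least $5\times10^{-5}$. Thus, with $a_i=ne_i$,

$$S(a_1)\le1/40,\qquad S(a_2)\le1/100.$$

We take these forty inequalities from his table. By (2.2), each is an inequality between explicit rational numbers. Put $a_3=(1.4n^2)^{1/3}$ and

$$d_1=n\log40-2a_1^2-\tfrac23a_2-\tfrac1{18},\qquad d_2=n\log100-2a_2^2-\tfrac23a_3-\tfrac1{18}.$$

The table gives $d_1$ and $d_2$ rounded down.

| $n$ | $e_1$ | $e_2$ | $d_1$ | $d_2$ | $n$ | $e_1$ | $e_2$ | $d_1$ | $d_2$ |
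|---|---|---|---|---|---|---|---|---|---|
| 1 | .9751 | .9901 | 1.07 | 1.84 | 11 | .3913 | .4368 | .26 | .74 |
| 2 | .8420 | .9001 | .45 | 1.48 | 12 | .3755 | .4193 | .24 | .66 |
| 3 | .7077 | .7847 | .42 | 1.12 | 13 | .3615 | .4037 | .23 | .60 |
| 4 | .6240 | .6890 | .40 | 1.29 | 14 | .3490 | .3898 | .20 | .52 |
| 5 | .5634 | .6273 | .42 | 1.11 | 15 | .3377 | .3772 | .18 | .45 |
| 6 | .5194 | .5775 | .34 | 1.10 | 16 | .3274 | .3658 | .18 | .38 |
| 7 | .4835 | .5385 | .34 | 1.03 | 17 | .3181 | .3554 | .14 | .29 |
| 8 | .4544 | .5066 | .32 | .95 | 18 | .3095 | .3458 | .12 | .22 |
| 9 | .4301 | .4797 | .29 | .88 | 19 | .3015 | .3370 | .13 | .13 |
| 10 | .4093 | .4567 | .28 | .81 | 20 | .2942 | .3288 | .09 | .06 |

In each case $a_1<1.358\sqrt n-1/6$, so $a>a_1$. By Lemma 1(iii), $\Delta(a)\ge d_1$ when $a_1\le a\le a_2$, and $\Delta(a)\ge d_2$ when $a_2\le a\le a_3$.

For $a\ge a_3$, use (1.3) in the form

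$$H(a)-\tfrac23a\ge a\big(\tfrac49n\varepsilon^3+\tfrac{32}{135}n\varepsilon^5-\tfrac23\big).$$

At $a_3<8.25$ the right side equals $\frac{32}{135}(1.4)^2-\frac2{45}a_3>0.09$, and it increases from there. Hence $\Delta(a)>1/50$. □

This proves (1.4). For (1.5) we must also count paths that meet both boundaries. We use the classical method of alternate crossings; the generating functions involved are equivalent to those of Durbin (1968).

**LEMMA 4.** *Let $a>0$. For odd $i$, let $R_i^+$ and $R_i^-$ have generating function $\varphi_a\varphi_{2a}^{(i-1)/2}$. For even $i$, let them have generating functions $\varphi_a^2\varphi_{2a}^{i/2-1}$ and $\varphi_{2a}^{i/2}$, respectively. Put $P_i=Eb_n(R_i^+)+Eb_n(R_i^-)$. Then $\sum_{i=1}^I(-1)^{i+1}P_i$ is an upper bound for $P(\sqrt nD_n>a)$ when $I$ is odd, and a lower bound when $I$ is even.*

**PROOF.** Let $X_t+t$ be a Poisson process of rate one. Given $X_n=0$, the process $(X_{nt})_{0\le t\le1}$ has the law of $n(\hat F_n(t)-t)$ for uniform $F$. Let $E_i^\pm$ be the event that $X$ visits the $i$ points $\pm a,\mp a,\pm a,\dots$ in this order by time $n$.

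Since $X$ has no negative jumps, $\{\sqrt nD_n^\pm>a\}$ corresponds to $E_1^\pm$, up to null sets. Moreover $E_i^+\cap E_i^-=E_{i+1}^+\cup E_{i+1}^-$. By repeated inclusion–exclusion, it suffices to prove that $P(E_i^\pm\mid X_n=0)=Eb_n(R_i^\pm)$.

For $\theta>0$, let $T\in(0,1)$ solve $Te^{-T}=e^{-1-\theta}$. Lagrange's expansion gives

$$\sum_{n\ge k}e^{-\theta n}P(X_n=0)b_n(k)=\sum_{n\ge k}\frac{n^{n-k}(Te^{-T})^n}{(n-k)!}=\frac{T^k}{1-T}.\tag{2.8}$$

For $k=0$ this is the expected discounted number of visits to 0. Let $v(x)=Ee^{-\theta\tau_x}$, where $\tau_x$ is the hitting time of the point $x$. If $x_1,\dots,x_i$ are the points defining $E_i^\pm$, the strong Markov property gives

$$\sum_ne^{-\theta n}P(E_i^\pm,X_n=0)=\frac{v(x_1)v(x_2-x_1)\cdots v(x_i-x_{i-1})v(-x_i)}{1-T}.$$

For $i=1$, Lemma 1(ii) and (2.8) show that $v(a)v(-a)=\varphi_a(T)$ for all $a>0$. Also $v(-2a)=v(-a)^2$. So the numerator is the generating function of $R_i^\pm$ at $T$. Apply (2.8) again and compare coefficients of $e^{-\theta n}$. □

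**LEMMA 5.** *Let $n\ge9^4$, and let $R$ be a sum of $r\ge1$ independent variables distributed as $N_{a_1},\dots,N_{a_r}$, with all $a_l\ge\sqrt n$. Put*

$$u=\frac{a_1+\dots+a_r+r/3-1/6}{\sqrt n}.$$

*If $u\le n^{1/4}/2$, then $|e^{2u^2}Eb_n(R)-1|\le5u^4/n$.*

**PROOF.** Note that $1\le r\le u$. With $\Phi=\prod_l\varphi_{a_l}$, Cauchy's formula gives

$$Eb_n(R)=\frac{n!\,e^n}{n^n}\,\frac1{2\pi i}\oint\Phi(T)e^{n(T-1)}T^{-n}\frac{dT}T.\tag{2.9}$$

Let $g=g_0+it$, with $g_0=2u/\sqrt n\le n^{-1/4}$ and $|t|\le t_0=2n^{-1/4}$. Then $|g|^2\le5/\sqrt n<1/16$. By (2.3), $|\log s+g|\le|g|^2/5\le1/\sqrt n$, so $|s|<1$.

As $t$ decreases from $t_0$ to $-t_0$, the point $T=s(g)$ moves between two conjugate points, with arguments $-\vartheta$ and $\vartheta\in(0,\pi)$. Complete this path by the arc, centered at 0, that crosses the negative axis. We use this contour in (2.9).

By (2.3), $s-1-\log s=gL+\log(\sinh g/g)$ differs from $g^2/2$ by at most $|g|^4/35$. On the arc, $|\Phi|\le1$, and $|e^{n(T-1)}T^{-n}|$ is largest at the endpoints, where it is at most $\exp(1-\frac32\sqrt n)$. Since $2u^2\le\sqrt n/2$, the arc contributes at most $3\sqrt n\,e^{1-\sqrt n}<0.01/n$ to $e^{2u^2}Eb_n(R)$.

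On the other part, $dT/T=-(1+L)\,dg$. By Lemma 2(ii), the integral in (2.9), with its factor $1/(2\pi i)$, becomes

$$\frac1{2\pi}\int_{-t_0}^{t_0}e^{n(s-1-\log s)-2g\sum a_l}(1-L)^r(1+L)^{1-r}\prod_l(1+\delta_l)\,dt,$$

with $|\delta_l|\le3(2/3)^{\sqrt n}$. From (2.3), $|\log(1\pm L)\mp g/3|\le0.07|g|^2$. Setting $\xi=t\sqrt n$, we can therefore write the integrand as

$$\exp\big(ng^2/2-2u\sqrt n\,g+\omega\big)=\exp\big(-2u^2-\xi^2/2+\omega\big),$$

where

$$|\omega|\le\frac{n|g|^4}{35}+0.14\,r|g|^2+\frac{0.01}n\le\frac{(4u^2+\xi^2)^2}{15n}\le\frac53.$$

Hence $|e^\omega-1|\le2.6|\omega|$. For a standard normal $\xi$, we have $E(4u^2+\xi^2)^2\le27u^4$, so $\omega$ causes a relative error of at most $4.68u^4/n$. The omitted normal tails have mass at most $2e^{-2\sqrt n}<0.01/n$. Finally, $n!\,e^nn^{-n}/\sqrt{2\pi n}$ lies between 1 and $e^{1/(12n)}$. The total error is at most $5u^4/n$. □

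**PROOF OF THEOREM 1** (the two-sided inequality). Let $a=\lambda\sqrt n-1/6$. We have $P(\sqrt nD_n>a)\le2S(a)$ and $Q(\lambda)>2e^{-2\lambda^2}(1-e^{-6\lambda^2})$. By (2.1), inequality (1.5) holds whenever

$$1-e^{-\Delta(a)/n}\ge e^{-6\lambda^2}.$$

The right side is below $1.57\times10^{-5}$, so Proposition 1 settles the case $n<1000$. For $n\ge1000$, it shows that the left side is at least $0.11/n$. We may thus assume $n>0.11e^{6\lambda^2}$. Then $n>7000$ and $\lambda<n^{1/4}/6$.

Let $I\ge3$ be the largest odd integer with $I\lambda\le n^{1/4}/2$. Lemma 5 applies to $R_i^\pm$ for $i\le I$. The corresponding $u$ is $i\lambda$ for odd $i$, and $i\lambda\pm\eta$ for even $i$, where $\eta=1/(6\sqrt n)$. Moreover,

$$e^{-2(i\lambda+\eta)^2}+e^{-2(i\lambda-\eta)^2}=2e^{-2i^2\lambda^2}e^{-1/(18n)}\cosh(4i\lambda\eta).\tag{2.10}$$

It follows that, for $2\le i\le I$,

$$(-1)^{i+1}\big(P_i-2e^{-2i^2\lambda^2}\big)\le\frac{12(i\lambda)^4}ne^{-2i^2\lambda^2}.$$

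Also $P_1=2S(a)\le2e^{-2\lambda^2}(1-0.11/n)$. Using Lemma 4, and bounding the remainder of the series for $Q$ by its first term, we obtain

$$\frac{P(\sqrt nD_n>a)-Q(\lambda)}{2e^{-2\lambda^2}}\le-\frac{0.11}n+\frac6n\sum_{i\ge2}(i\lambda)^4e^{-2(i^2-1)\lambda^2}+e^{-2I(I+2)\lambda^2}.$$

The series decreases in $\lambda\ge1.358$ and is below $0.001$. Since $I\ge\frac35(I+2)$ and $(I+2)\lambda>n^{1/4}/2$, the last term is at most $e^{-0.3\sqrt n}<0.001/n$. The right side is therefore negative. □

**PROOF OF THEOREM 1** (optimality). Fix $\lambda\ge1.358$ and $c>1/6$, and let $\lambda_n=\lambda-(c-1/6)/\sqrt n$. Apply Lemmas 4 and 5 with $a=\lambda_n\sqrt n-1/6$, stopping the alternating sum at $I$ and at $I-1$. The factor following $2e^{-2i^2\lambda^2}$ in (2.10) is $1+O(i^2/n)$, uniformly in $i\le I$. Hence

$$P\Big(D_n^->\lambda-\frac c{\sqrt n}\Big)=e^{-2\lambda_n^2}+O(1/n),\qquad P\Big(D_n>\lambda-\frac c{\sqrt n}\Big)=Q(\lambda_n)+O(1/n).$$

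Both $e^{-2\lambda^2}$ and $Q$ have negative derivative at $\lambda$. For large $n$, the two probabilities therefore exceed $e^{-2\lambda^2}$ and $Q(\lambda)$, respectively. □
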